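# Compressive Sensing of Densely Packed Spike Trains Without Randomness

Claude

*Autonomous unpublished manuscript*

***Abstract*—A length-$N$ train of $K$ spikes with refractory period $\Delta$ can be robustly recovered from $O(K\log\Lambda)$ random measurements, where $\Lambda\ge2$ is essentially $N/K-\Delta$. We attain this number of measurements deterministically whenever $N/\Delta=O(K\log\Lambda)$. This range contains every case in which the bound is of smaller order than the classical $K\log(N/K)$. The matrix has unit-norm columns and is built in polynomial time, and recovery takes nearly linear time.**

**For any fixed $r$, noise is amplified by a factor $O(1+\Lambda^{-1}\log^{(r)}N)$, where $\log^{(r)}$ is the $r$-fold iterated logarithm. The factor is constant once $\Lambda\ge\log^{(r)}N$, and the number of measurements is then optimal among matrices with unit-norm columns. When $N\le(K+O(1))\Delta$, we also construct matrices with $O(K\log\Lambda)$ rows and the two-sided model-based restricted isometry property. These give constant noise amplification for every $\Lambda$.**

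## I. Introduction

Compressive Sensing (CS) [2, 3] acquires a $K$-sparse signal $x\in\mathbb R^N$ through $M$ linear measurements $y=\Phi x+\xi$, where $\xi$ is noise. A random matrix with $M=O(K\log(N/K))$ rows permits efficient and robust recovery. If only certain supports can occur, model-based CS [4] can lower this number further.

Neuronal spike trains are a basic example, because a neuron that has fired must rest for a refractory period $\Delta$. Hegde, Duarte and Cevher [1] showed that $O(K\log(N/K-\Delta))$ subgaussian measurements suffice for such signals. We write this bound as $O(K\log\Lambda)$, with $\Lambda$ defined in Section II. Foucart, Minner and Needham [5] showed that this order is optimal for noninflating measurements.

The upper bounds in both papers rely on a random matrix, and no efficient way is known to confirm that a given draw is good. The deterministic schemes known to us either use asymptotically more measurements or amplify noise by a factor polynomial in $\Delta$.

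In this paper, we remove the randomness. For every fixed $r$ and all $N,K,\Delta$, we construct in polynomial time a matrix with unit-norm columns and
$$M=O(K\log\Lambda+N/\Delta)$$
rows. For every spike train $x$, every $\xi$ and every $t\ge1$, a decoder using $O(tN\log^2 2N)$ operations achieves
$$\|x-\widehat x\|_2\le2^{-t}\|x\|_2+O\!\left(1+\frac{\log^{(r)}\min(K,\Delta)}{\Lambda}\right)\|\xi\|_2 .$$
The term $N/\Delta$ is harmless wherever the refractory period helps. If $N\le2K\Delta$, it is at most $2K$. If $N>2K\Delta$, the bound of [1] already has the classical order $K\log(N/K)$.

For example, let $K\ge\Delta$ and $N/K-\Delta=\lceil\log\Delta\rceil$. Then $O(K\log\log\Delta)$ deterministic measurements give constant noise amplification, while conventional CS uses order $K\log\Delta$ random ones.

The construction writes each spike time modulo $\Delta$ as a few digits of rapidly growing size. In a densely packed train, the high digits rarely change from one spike to the next. A small block matrix recovers such a digit wherever it is locally constant, and an expander repairs the remaining blocks.

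Section II fixes notation and reviews earlier work. Section III develops the construction and proves the main result, Theorem 1. Section IV treats the restricted isometry property and the lower bound. Section V discusses the limits of our results.

## II. Background

### A. Spike trains as a union of subspaces

Write $[q]=\{0,\dots,q-1\}$, and index signals by $[N]$. Let $K\ge1$ and $1\le\Delta\le N$ be integers with
$$L:=N-1-(K-1)\Delta\ge0,\qquad\text{and put}\qquad \Lambda:=2+\lfloor L/K\rfloor .$$
Note that $L<\Lambda K$.

*Definition 1:* An *admissible support* is a set of $K$ indices whose consecutive gaps are at least $\Delta$. Equivalently, its elements are
$$\tau_k=(k-1)\Delta+z_k,\qquad 0\le z_1\le\dots\le z_K\le L. \tag{1}$$
The model $\mathcal M_K$ consists of all signals that vanish outside some admissible support.

There are $\binom{K+L}{K}\le(e\Lambda)^K$ admissible supports. This is the family counted in [1, Theorem 1] and used in [6]. Amplitudes are arbitrary and may be zero.

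Logarithms are to base 2. To keep iterated logarithms positive, we set $\log^{(0)}x=x$ and $\log^{(j+1)}x=\log(2+\log^{(j)}x)$. Unmarked norms are Euclidean. Running times count real arithmetic operations, with elementary functions at unit cost. The implied constants in lemmas and theorems are absolute.

### B. Robust recovery

A matrix $\Phi$ has the *restricted isometry property* (RIP) with constant $\delta$ on a set of vectors if
$$(1-\delta)\|x\|^2\le\|\Phi x\|^2\le(1+\delta)\|x\|^2$$
throughout that set.

*Definition 2:* A matrix $\Phi$ *encodes* a class of signals *with gain* $\Gamma$ if its columns have unit norm and there is a decoder with the following property. For every $x$ in the class, every $\xi$ and every integer $t\ge1$, it maps $y=\Phi x+\xi$ and $t$ to an estimate satisfying
$$\|x-\widehat x\|\le2^{-t}\|x\|+\Gamma\|\xi\|. \tag{2}$$

The normalization is that of a random $\pm1/\sqrt M$ matrix. It prevents us from reducing $\Gamma$ by rescaling. Theorems 1 and 3 of [1] give (2) on $\mathcal M_K$ with $\Gamma=15$, with high probability, from $O(K\log\Lambda)$ random measurements.

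### C. Earlier work

Faster projections onto $\mathcal M_K$ appear in [5, 6], and random sparse matrices for general models are studied in [7].

For ordinary sparsity, deterministic RIP matrices based on coherence need order $K^2$ rows or more [8]. This barrier was first broken in [9]. Kümmerle and Mixon [10] recently reached $K^{3/2+o(1)}$ rows, for slowly growing $N/M$. Explicit expanders give $\ell_1$ guarantees with fewer rows, but still more than $K\log(N/K)$ [11].

Two deterministic schemes exploit separation directly:

- The lowest $O(N/\Delta)$ Fourier coefficients determine a separated train [12]. However, adjacent normalized columns are at distance $O(1/\Delta)$, so the gain is $\Omega(\Delta)$ when $L\ge1$.
- Coding each window of length $\Delta$ separately gives constant gain with $O((N/\Delta)\log2\Delta)$ rows. This loses the entire saving of [1].

We use several known tools. Lemma 2 is a form of the derandomized Johnson–Lindenstrauss lemma [13]. Lemma 3 uses the upper barrier argument of Batson, Spielman and Srivastava [14]. Placing codewords on the supports of binary columns follows [15], the hashing pattern is that of [16], and a Gram matrix is also controlled through its absolute values in [10]. Lemma 5 adapts the usual analysis of iterative thresholding [4, 17]. Expanders are used at several scales in [18] to build Euclidean sections.

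Our contribution is the digit decomposition, together with a code for slowly changing digits whose length is linear in the number of windows.

## III. A Deterministic Scheme for Neuronal Spike Trains

### A. Ingredient 1: the model

Pad $x$ with zeros and cut it into $n=\lceil N/\Delta\rceil$ *windows* of length $\Delta$. The position $i\Delta+u$, with $u\in[\Delta]$, has window $i$ and *phase* $u$. Each window contains at most one spike.

We work with arrays $X\in\mathbb R^{n\times q}$, regarded as vectors, whose rows $X_i$ correspond to windows. An array is *simple* if every row has the form $X_i=a_ie_{u_i}$. We call $a_i$ the *amplitude* and $u_i\in[q]$ the *label*. A zero row may be given any label. An array is *double* if every row has at most two nonzero entries. We write $X|_S$ for $X$ with the rows outside $S$ set to zero.

*Lemma 1:* Every $x\in\mathcal M_K$, viewed as a simple $n\times\Delta$ array, has labels $u_i\le\min(L,\Delta-1)$ such that, for every integer $R\ge1$,
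$$\#\{i:\lfloor u_{i+1}/R\rfloor\ne\lfloor u_i/R\rfloor\}\le2L/R .$$

*Proof:* Take a support (1) for $x$. Let $k(i)$ index its last element in or before window $i$, with $k(i)=1$ if there is none. Put $u_i=z_{k(i)}\bmod\Delta$. This is the correct phase in every window that meets the support.

If $R>\Delta$, there are no changes, so let $R\le\Delta$. A change at $i$ requires an integer $z\in(z_{k(i)},z_{k(i+1)}]$ for which $R$ divides $z\bmod\Delta$. These intervals are disjoint subsets of $(0,L]$.

At most $L/\Delta\le L/R$ of these integers have $z\bmod\Delta=0$. The others are at distance at least $R$ from one another and from $0$, so there are at most $L/R$ of them. □

### B. Ingredient 2: the sampling matrices

Our first building block handles a short list of small supports.

*Lemma 2:* Let $F$ subsets of $[P]$ be given, each of size at most $s$, where $s\ge1$, and let $0<\delta<1$. In deterministic time $\mathrm{poly}(P,F,2^s,1/\delta)$ one can construct an $m\times P$ matrix with entries $\pm1/\sqrt m$ and
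$$m=O(\delta^{-2}(s+\log F))$$
that has the RIP with constant $\delta$ on the vectors supported in any one of the subsets.

*Proof:* On a subset of size $k\ge1$, normalize the nonzero integer vectors of norm at most $5\sqrt k$. There are $2^{O(k)}$ of them. They form a $1/4$-net of the unit sphere, as one sees by rounding $4\sqrt k\,v$ for a unit vector $v$. Let $\mathcal V$ be the union of these nets.

For a uniform sign vector $\sigma$ and a unit vector $v$, the variable $Y_v(\sigma)=\langle\sigma,v\rangle^2-1$ is centered and subexponential. Thus $\mathbb E e^{\pm\theta Y_v}\le e^{c\theta^2}$ for $0\le\theta\le\theta_0$, with absolute constants $c,\theta_0>0$. Put $\theta=\min(\theta_0,\delta/(4c))$ and
$$\Pi_k=\sum_{v\in\mathcal V}\sum_{\pm}\exp\Big(\pm\theta\sum_{j=1}^kY_v(\sigma_j)\Big).$$

Given the first $k$ rows $\sigma_1,\dots,\sigma_k$, a random next row satisfies $\mathbb E\,\Pi_{k+1}\le e^{c\theta^2}\Pi_k$. Fix its signs one at a time without increasing the conditional expectation. Each term involves at most $s$ of these signs, so the expectations can be computed by enumeration.

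After $m$ rows, every $v\in\mathcal V$ satisfies
$$\Big|\frac1m\sum_{j=1}^mY_v(\sigma_j)\Big|\le\frac{\ln(2|\mathcal V|)}{\theta m}+c\theta\le\frac\delta2,$$
provided $m\ge4\ln(2|\mathcal V|)/(\theta\delta)$. Finally, the operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net. □

The second building block spreads the windows over the measurements. Fix $\varepsilon=1/24$, and let $J$ denote the all-ones matrix.

*Lemma 3:* Let $d\ge1$ and $Q\ge2$ be integers with $m:=dQ\ge6n/\varepsilon^2$. In deterministic time $\mathrm{poly}(m)$ one can construct maps $h_j:[n]\to[Q]$, $j\in[d]$, with the following properties.

1. Each $h_j$ takes each value at most $8d$ times.
2. Let $H$ have zero diagonal and entries $H_{ii'}=d^{-1}\#\{j:h_j(i)=h_j(i')\}$ for $i\ne i'$. Then $H\preceq\varepsilon I+J/Q$.

*Proof:* Associate with window $i$ the vector
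$$v_i=d^{-1/2}\big(e_{h_j(i)}-Q^{-1}\mathbf 1\big)_{j\in[d]}\in\mathbb R^m .$$
If the $d$ hash values are independent and uniform, such a vector satisfies $\mathbb E\,vv^T\preceq I/m$.

We choose the $v_i$ in turn. Let $B$ be the sum of $v_iv_i^T$ over those already chosen. Put $\beta_0=1+\varepsilon/2$ and $\eta=\varepsilon/(2n)$. After $k$ steps, with $\beta=\beta_0+k\eta$, we maintain
$$B\prec\beta I,\qquad\phi:=\operatorname{tr}(\beta I-B)^{-1}\le m/\beta_0 .$$
This holds initially. For the next step, let $D=((\beta+\eta)I-B)^{-1}$. Comparing eigenvalues gives $\phi-\operatorname{tr}D\ge\eta\operatorname{tr}D^2$. Hence the quadratic form
$$U(v)=\frac{v^TD^2v}{\phi-\operatorname{tr}D}+v^TDv$$
has expectation at most
$$\frac1{m\eta}+\frac1{\beta_0}\le\frac\varepsilon3+\Big(1-\frac\varepsilon3\Big)=1.$$
By conditional expectations over the $d$ hash values, we find $v$ with $U(v)\le1$. Then $v^TDv<1$, so $B+vv^T\prec(\beta+\eta)I$. By the Sherman–Morrison formula, the new potential is
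$$\operatorname{tr}D+\frac{v^TD^2v}{1-v^TDv}\le\phi .$$

After $n$ steps, $B\preceq(1+\varepsilon)I$. The Gram matrix of the $v_i$ equals $I+H-J/Q$ and has the same nonzero eigenvalues as $B$. This proves the second claim.

Each $i$ with $h_j(i)=c$ contributes at least $1/(4d)$ to the diagonal entry of $B$ indexed by $(j,c)$. That entry is at most $2$, which proves the first claim. □

We now combine the two blocks. Apply Lemma 2 to the subsets of $[q]$ of size at most two, with $\delta=\varepsilon$. This gives codewords $\sigma(u)\in\{\pm1\}^d$, with $d=O(\log2q)$, such that
$$|\langle\sigma(u),\sigma(u')\rangle|\le\varepsilon d\qquad(u\ne u').$$
Define a matrix $T$ with $dQ$ rows that acts on $n\times q$ arrays. Its column $(i,u)$ has the entry $\sigma_j(u)/\sqrt d$ in row $(j,h_j(i))$ for each $j\in[d]$, and zeros elsewhere. All columns have unit norm.

*Lemma 4:* Let $s\ge1$. One can choose $Q$ so that double arrays $Z,W$ satisfy
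$$|\langle TZ,TW\rangle-\langle Z,W\rangle|\le\tfrac14\|Z\|\,\|W\| \tag{3}$$
in either of the following senses.

(a) $T$ has $O(n+s\log^32q)$ rows, and (3) holds whenever $Z$ has at most $2s$ nonzero rows.

(b) $T$ has $O(n+s\log2q)$ rows, and (3) holds whenever $Z$ and $W$ each have at most $2s$ nonzero rows.

In (a), $W$ may be nonzero in every window. This allows us to absorb the small errors of a preliminary decoder.

*Proof:* Put $f_i=\|Z_i\|_1$ and $f'_i=\|W_i\|_1$, so that $\|f\|\|f'\|\le2\|Z\|\|W\|$. Distinct columns of $T$ from one window have inner product at most $\varepsilon$ in absolute value. For columns from windows $i\ne i'$, the bound is $H_{ii'}$. The left side of (3) is therefore at most
$$\varepsilon\langle f,f'\rangle+\langle f,Hf'\rangle .$$

In case (a), let $S'$ consist of the windows $i'$ with $h_j(i')=h_j(i)$ for some $j$ and some $i\in\operatorname{supp}f$. Lemma 3 gives $|S'|\le16d^2s$. In case (b), let $S'=\operatorname{supp}f\cup\operatorname{supp}f'$, so that $|S'|\le4s$.

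In both cases, $\langle f,Hf'\rangle$ involves only the principal submatrix of $H$ on $S'$. This submatrix is symmetric and entrywise nonnegative, so its operator norm is its largest eigenvalue. By Lemma 3, that eigenvalue is at most $\varepsilon+|S'|/Q$.

Take the least $Q$ allowed by Lemma 3 with $Q\ge16d^2s/\varepsilon$ in case (a), or $Q\ge4s/\varepsilon$ in case (b). The row counts follow, and the left side of (3) is at most $3\varepsilon\|f\|\|f'\|\le\frac14\|Z\|\|W\|$. □

### C. Ingredient 3: the approximation algorithm

Given a simple array $X^0$, let $\mathcal X$ be the set of simple arrays that differ from $X^0$ in at most $s$ rows. A nearest point $\mathbb M(V)\in\mathcal X$ to an arbitrary array $V$ is found as follows.

Let $\widetilde V_i$ retain only an entry of largest magnitude in $V_i$. Replacing $X^0_i$ by $\widetilde V_i$ lowers the squared distance to $V$ by
$$\|V_i-X^0_i\|^2-\|V_i-\widetilde V_i\|^2\ge0 .$$
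Make this replacement in the $\min(s,n)$ rows where the decrease is largest. This takes $O(nq)$ operations.

> **Algorithm 1** Repair of a preliminary estimate
>
> Inputs: matrix $T$, measurements $y$, simple array $X^0$, integers $s,t$
>
> **for** $k=0,\dots,t-1$ **do**
> 1. $V\leftarrow X^k+T^T(y-TX^k)$ {gradient step}
> 2. $X^{k+1}\leftarrow\mathbb M(V)$ {project onto $\mathcal X$}
>
> **return** $X^t$

*Lemma 5:* Let $X$ be simple, let $y=TX+\xi$, and let $S$ be any set of at most $s$ windows. With $T$ as in Lemma 4(a), Algorithm 1 satisfies
$$\|X-X^t\|\le2^{-t}\|(X-X^0)|_S\|+6\|(X-X^0)|_{S^C}\|+5\|\xi\| .$$
If $X=X^0$ outside $S$, the matrix of Lemma 4(b) suffices.

*Proof:* Let $X^*=X|_S+X^0|_{S^C}$, which belongs to $\mathcal X$. Put $W=X-X^*$ and $Z^k=X^k-X^*$. These arrays are double, and $Z^k$ has at most $2s$ nonzero rows.

Expanding $\|V-X^{k+1}\|^2\le\|V-X^*\|^2$ gives
$$\|Z^{k+1}\|^2\le2\langle Z^{k+1},V-X^*\rangle,$$
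where
$$V-X^*=(I-T^TT)Z^k+T^TTW+T^T\xi .$$
Apply (3) to the pairs $(Z^{k+1},Z^k)$, $(Z^{k+1},W)$ and $(Z^{k+1},Z^{k+1})$. We obtain
$$\|Z^{k+1}\|\le\tfrac12\|Z^k\|+\tfrac52\|W\|+\sqrt5\,\|\xi\| .$$
Hence $\|Z^t\|\le2^{-t}\|Z^0\|+5\|W\|+5\|\xi\|$. The claim follows from $X-X^t=W-Z^t$. If $W=0$, only case (b) of Lemma 4 is needed. □

We can now encode a slowly changing label.

*Lemma 6:* Let $\kappa\ge0$ be an integer and $b=\lceil\log2q\rceil$. Consider the simple $n\times q$ arrays having labels with $u_{i+1}\ne u_i$ for at most $\kappa$ values of $i$. This class can be encoded with gain $O(1)$ by a matrix with
$$m=O(n+b+\kappa b^4)$$
rows, constructed deterministically in time $\mathrm{poly}(n,q,\kappa)$. Decoding takes $O((t+\log2b)(nqb+m))$ operations.

*Proof:* Apply Lemma 2 to the subsets $[b]\times\{u,u'\}$ of $[b]\times[q]$, with $\delta=1/2$. In time $\mathrm{poly}(q)$, this gives a matrix $\Psi$ with $O(b)$ rows.

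Divide the windows into consecutive blocks of $b$, the last possibly shorter. Measure each block $X_B$ separately, as $y_B=\Psi X_B+\xi_B$. This uses $O(n+b)$ rows. Let $\xi'$ collect the vectors $\xi_B$.

In each block, choose $X^0_B$ to minimize $\|y_B-\Psi X^0_B\|$ among simple arrays with a constant label. This amounts to $q$ least-squares problems per block. With precomputed pseudoinverses, the total cost is $O(nqb)$.

Let $S$ be the union of the blocks in which the true label is not constant, so that $|S|\le\kappa b$. In any other block, $X_B$ is itself a candidate, and therefore $\|\Psi(X_B-X_B^0)\|\le2\|\xi_B\|$. The RIP gives
$$\|(X-X^0)|_{S^C}\|\le2\sqrt2\,\|\xi'\| .$$
If $\kappa=0$, we are done.

Otherwise, we also need a crude bound on the remaining blocks. In every block, $\Psi X^0_B$ is an orthogonal projection of $y_B$, and $X_B$ has at most $b$ nonzero entries. Thus
$$\|X^0_B\|\le\sqrt2\,\|y_B\|\le\sqrt2\big(\sqrt b\,\|X_B\|+\|\xi_B\|\big).$$
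It follows that $\|X-X^0\|\le3\sqrt b\,\|X\|+\sqrt2\,\|\xi'\|$.

Append the matrix $T$ of Lemma 4(a) with $s=\kappa b$, which has $O(n+\kappa b^4)$ rows. Run Algorithm 1 for $t+\lceil\log(3\sqrt b)\rceil$ steps. Lemma 5 gives (2) with an absolute gain. Dividing the stacked matrix by $\sqrt2$ restores unit columns and multiplies the gain by $\sqrt2$. □

### D. Model-based recovery

It remains to split the phase into digits to which Lemma 6 applies at linear cost.

*Theorem 1:* Let $N,K,\Delta$ be as in Section II, and let $r\ge1$ be an integer. In deterministic time $\mathrm{poly}(N,r)$ one can construct a matrix $\Phi$ with
$$M=O(K\log\Lambda+rK+N/\Delta)$$
rows that encodes $\mathcal M_K$ with gain
$$\Gamma=O\!\left(\sqrt r\,\Big(1+\frac{\log^{(r)}\min(K,\Delta)}{\Lambda}\Big)\right).$$
The decoder achieves (2) in $O(rtN\log^22N)$ operations.

*Proof:* Suppose first that $\Lambda\ge\Delta$. View $x$ as a simple array with $q=\Delta$, and use Lemmas 4(b) and 5 with $X^0=0$ and $s=K$. This gives gain $5$ with $O(n+K\log2\Delta)=O(N/\Delta+K\log\Lambda)$ rows. Here and below, columns belonging to padded positions are discarded.

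Now let $\Lambda<\Delta$. Then $N<2K\Delta$, so $n\le2K$. Put $g=\min(K,\Delta)$.

*Step 1: the digits.* Let $G_0$ be the least power of two that is at least $g$. Define
$$G_{j+1}=\min\big\{G_j,\ \text{the least power of two}\ge(\log2G_j)^4\big\},\qquad G=G_{r+1}.$$
We claim that $G_j\le2^{20}(\log^{(j)}g)^4$. This is clear for $j=0$. If it holds for $j$, then
$$\log2G_j\le21+4\log(\log^{(j)}g)\le25\log^{(j+1)}g,$$
and the claim for $j+1$ follows from $2\cdot25^4<2^{20}$. Since $\log^4(2+x)=O(x)$ for $x\ge1$, we obtain
$$G=O(\log^{(r)}g). \tag{4}$$

For a phase $u$, define the *slow digits*
$$\pi_j(u)=\Big\lfloor\frac{u}{\Lambda G_{j+1}}\Big\rfloor\bmod\frac{G_j}{G_{j+1}},\qquad0\le j\le r,$$
omitting those with $G_{j+1}=G_j$. With $v=u\bmod\Lambda G$, define two *fast digits*
$$\pi'(u)=v\bmod\Lambda^2,\qquad\pi''(u)=\lfloor v/\Lambda^2\rfloor .$$
The labels of Lemma 1 are less than $\Lambda g\le\Lambda G_0$. Each such label is therefore recovered from its digits by
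$$u=\pi'(u)+\Lambda^2\pi''(u)+\sum_j\Lambda G_{j+1}\pi_j(u). \tag{5}$$

For each digit $\pi$, define a linear image of $x$ by
$$X^\pi_{i,c}=\sum_{u\in[\Delta]:\ \pi(u)=c}x_{i\Delta+u}.$$
If $x$ has amplitudes $a_i$ and labels $u_i$, then $X^\pi$ is simple, with amplitudes $a_i$ and labels $\pi(u_i)$. In particular, $\|X^\pi\|=\|x\|$.

*Step 2: encoding the slow digits.* By Lemma 1, the label $\pi_j(u_i)$ changes at most $\kappa=\lfloor2K/G_{j+1}\rfloor$ times. Its alphabet has size at most $G_j$, so $b\le\log2G_j$ in Lemma 6.

Since $G_{j+1}<G_j$, we have $G_{j+1}\ge(\log2G_j)^4$. Thus $\kappa b^4\le2K$. Also $b\le\log4K$. Lemma 6 therefore encodes $X^{\pi_j}$ with $O(K)$ rows and gain $O(1)$.

*Step 3: encoding the fast digits.* Here we measure each window separately with a small matrix having unit columns, and decode to the nearest multiple of a column. If every pair of distinct columns has least singular value at least $\alpha$, where $0<\alpha\le1$, the gain is at most $2/\alpha$.

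The digit $\pi'$ has at most $\min(\Lambda^2,\Delta)$ values. Lemma 2, applied to pairs with $\delta=1/2$, gives $O(\log\Lambda)$ rows per window and gain $O(1)$.

The digit $\pi''$ takes values in $[q]$, where $q=\lceil G/\Lambda\rceil$. Use two rows per window, with columns at equally spaced angles on a half circle. For $q\ge2$, any two of them have least singular value at least
$$\sqrt{1-\cos(\pi/q)}\ge\sqrt2/q .$$
The gain is $O(1+G/\Lambda)$, including when $q=1$.

*Step 4: assembly.* Let $P\le r+3$ be the number of digits. Compose each encoder with $x\mapsto X^\pi$, stack the results, and divide by $\sqrt P$. The maps $x\mapsto X^\pi$ send coordinate vectors to coordinate vectors, so the resulting matrix $\Phi$ has unit columns. It has $O(K\log\Lambda+rK)$ rows.

Decode each digit separately, with parameter $t'=t+\lceil\log(3\sqrt P)\rceil$, to obtain simple arrays $\widehat X^\pi$. In window $i$, take the amplitude $\widehat a_i$ from $\widehat X^{\pi'}$. Place it at the phase obtained by inserting the decoded labels into (5). If that position falls outside the window or the signal, output zero in this window.

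Let $E_i=\max_\pi\|X_i^\pi-\widehat X_i^\pi\|$. There are two cases.

- If every decoded label equals the corresponding $\pi(u_i)$, the error in window $i$ is at most $|a_i-\widehat a_i|\le E_i$.
- If some decoded label differs, then $|a_i|\le E_i$. Since $|\widehat a_i|\le|a_i|+E_i$, the error is at most $|a_i|+|\widehat a_i|\le3E_i$.

The rescaled noise vectors seen by the digit decoders have total norm $\sqrt P\,\|\xi\|$. Consequently,
$$\|x-\widehat x\|\le3\Big(\sum_\pi\|X^\pi-\widehat X^\pi\|^2\Big)^{1/2}\le3\sqrt P\,\Big(2^{-t'}\|x\|+O(1+G/\Lambda)\,\|\xi\|\Big).$$
By (4), this is the stated guarantee.

For the running times, every alphabet has size at most $2\Delta$, so $nq=O(N)$. Each encoder has $O(N\log2N)$ rows and is built in polynomial time. The distinct $G_j$ are powers of two, so $P=O(\log2N)$. Each digit thus needs at most $t+O(\log2N)$ iterations of cost $O(N\log2N)$. □

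The estimate $\widehat x$ need not lie in $\mathcal M_K$. Projecting it onto the model [5, 6] at most doubles the error.

The proof uses only that $\Lambda\ge2$ is an integer with $L<\Lambda K$. We may therefore replace $\Lambda$ by $\Lambda+\lceil\log^{(r)}N\rceil$. For fixed $r$, this gives constant gain for all parameters, with $O(K\log\Lambda+K\log^{(r+1)}N+N/\Delta)$ rows.

## IV. Isometry and Optimality

### A. A deterministic model-based RIP

When the slack $L$ is a bounded number of refractory periods, the RIP statement of [1, Theorem 1] can itself be derandomized.

*Theorem 2:* Let $w,p\ge1$ be integers with $L<w\Delta$, and let $0<\delta<1$. In deterministic time $(2N/\delta)^{O(wp)}$ one can construct a matrix with unit columns and
$$M=O(\delta^{-2}pw^2K\log\Lambda)$$
rows that has the RIP with constant $\delta$ on all sums of $p$ signals from $\mathcal M_K$.

*Proof:* Call a position *usable* if it lies in an admissible support. There are at most $K(L+1)\le K^2\Lambda$ usable positions. A usable position $i\Delta+u$ has $i<K+w$ and $u<\Lambda K$.

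Put $b=\lceil\log(2K)/\log\Lambda\rceil$, so that $b\le K$. Assign each usable position to the *cell* $\lfloor(i+u/\Lambda)/b\rfloor$. There are $O(wK/b)$ cells.

A support (1) splits into at most $w$ runs on which $\lfloor z_k/\Delta\rfloor$ is constant. Along a run, the window increases by one at each step and the phase does not decrease. Hence a run meets a cell in at most $b$ positions. These lie in consecutive windows, and their nonnegative phase increments sum to less than $b\Lambda$.

Call any subset of a cell of this form a *piece*, and include the empty set. A nonempty piece is determined by its first position, its length and its increments. The number of pieces in a cell is thus at most
$$1+K^2\Lambda\,b\binom{b\Lambda+b}{b}=2^{O(b\log\Lambda)}=(2N)^{O(1)} .$$

In each cell, apply Lemma 2 to all unions of $wp$ pieces. This gives $O(\delta^{-2}wpb\log\Lambda)$ rows per cell, within the stated time. Give different cells disjoint sets of rows, and give unusable positions arbitrary unit columns.

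Within any cell, a sum of $p$ model signals is supported on $wp$ pieces. Adding the RIP inequalities over the cells proves the theorem. □

Take $p=3$ and $\delta=1/4$. Run Algorithm 1 from zero with this matrix, using the exact projection onto $\mathcal M_K$ [5, 6]. Two consecutive errors are supported on the union of three admissible supports, so the proof of Lemma 5 applies with $W=0$. For bounded $w$, we obtain gain $5$ from $O(K\log\Lambda)$ deterministic measurements, for every $\Lambda$.

### B. The lower bound

The following is the packing argument of [5], with a choice of signs in place of the noninflating hypothesis. This change is needed because the matrices of Theorem 1 are normalized only through their columns.

*Theorem 3:* If an $M\times N$ matrix encodes $\mathcal M_K$ with gain $\Gamma$, then
$$M\ge\max\left\{K,\ \frac{K\log((\Lambda-1)/4)}{2\log(1+2\Gamma)}\right\}.$$
In particular, bounded gain requires $M=\Omega(K\log\Lambda)$.

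*Proof:* Apply the decoder to the midpoint of $\Phi x$ and $\Phi x'$, and let $t\to\infty$. This gives
$$\|x-x'\|\le\Gamma\|\Phi(x-x')\|\qquad(x,x'\in\mathcal M_K).$$
The model contains a $K$-dimensional subspace, so $M\ge K$.

Put $q=\Lambda-1$. For $c\in[q]^K$, the shifts $z_k=(k-1)(q-1)+c_k$ satisfy (1). Different values of $k$ use disjoint sets of positions. A Hamming ball of radius $K/2$ in $[q]^K$ has at most $2^Kq^{K/2}$ elements. Greedy selection therefore yields at least $(q/4)^{K/2}$ words at pairwise distance at least $K/2$.

Place independent random signs on the support associated with each word. Since the columns have unit norm, $\mathbb E\|\Phi x\|^2=K$. Fix signs for which $\|\Phi x\|^2\le K$.

The resulting signals are at least $\sqrt K$ apart. Their images lie in a ball of radius $\sqrt K$ and are at least $\sqrt K/\Gamma$ apart. Comparing volumes gives $(q/4)^{K/2}\le(1+2\Gamma)^M$. □

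Theorem 3 also explains why Definition 1 uses supports of exactly $K$ elements. Suppose that every separated train with fewer spikes were allowed, whether or not it extends to such a support. Applying the theorem with $\lceil K/2\rceil$ spikes would then force $\Omega(K\log(N/K))$ measurements at bounded gain.

## V. Discussion

We have shown that the sampling rate $O(K\log\Lambda)$ can be achieved deterministically whenever $N/\Delta=O(K\log\Lambda)$. Within this range, the gain is constant and the rate is optimal if $\Lambda\ge\log^{(r)}\min(K,\Delta)$ for some fixed $r$, or if $L=O(\Delta)$.

Three limitations remain.

1. In the other cases of this range, we pay an arbitrarily iterated logarithm, either in the gain or in the number of rows.
2. Theorem 1 gives robust recovery but does not assert the two-sided RIP. Theorem 2 supplies that property at the optimal rate only for $L=O(\Delta)$.
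3. The term $N/\Delta$ dominates for short refractory periods. Removing it at $\Delta=1$ would solve the general problem of deterministic CS at the optimal rate.

The results are asymptotic, and we have not optimized the constants.
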